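# Near-Optimal Preference Queries in Every Environment via Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning from human feedback (RLHF) spends episodes, computation, and preference queries. Known algorithms that economize on all three rely on structure such as a linear reward or a small eluder dimension, and under the Bradley–Terry–Luce model their bounds are exponential in the horizon $H$. We give a reduction from RLHF to standard RL and posterior sampling that competes with the best possible learner on every instance. Fix any MDP and any prior over rewards. Suppose that some learner, which may know the dynamics and have unlimited computing power, reaches expected suboptimality $\epsilon$ with $n$ episodes and $q$ queries. Our algorithm reaches $(1+\alpha)\epsilon+q^{-1/2}$ with $\tilde O(H^5\iota q/\alpha^4)$ queries and polynomially many episodes and oracle calls, where $\iota$ is the metric entropy of the reward class. The overhead contains no eluder dimension and no exponential factor. We also show that the exponent in $q^{-1/2}$ is optimal for efficient algorithms under a standard complexity assumption. Finally, query complexity can be quadratic in the $\ell_1$-norm eluder dimension, which answers a question of Wu and Sun.

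## 1 Introduction

In RLHF, an agent learns from comparisons between whole trajectories. Each comparison costs human effort, so the number of queries matters separately from the number of episodes. Wu and Sun (2024) asked for algorithms that are efficient in samples, computation, and queries together. They observed that a randomly perturbed reward is still Markovian and can therefore be optimized by standard methods. This gave them efficient algorithms for linear MDPs and, with posterior sampling, for classes of small eluder dimension.

Two gaps remain. First, the eluder dimension can be exponentially larger than the number of queries a problem needs. Second, the bounds are polynomial in the inverse slope $\kappa$ of the link function, which is of order $e^H$ in the Bradley–Terry–Luce (BTL) model. No worst-case theorem can remove $\kappa$, because a four-state MDP can already require exponentially many queries (Example 1). Whether a problem is tractable thus depends on the particular environment and reward class. This leads to the following question.

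*Whenever an RLHF problem can be solved with few queries at all, can it be solved with few queries efficiently?*

We show that it can, given subroutines for standard RL and Bayesian supervised learning. Our contributions are as follows.

1. **A reduction that competes on every instance.** For every MDP and every prior, our algorithm nearly matches the best suboptimality attainable with $q$ queries, using $\tilde O(H^5\iota q)$ queries (Theorem 1). The RL subroutine runs in polynomial time in unknown tabular and linear MDPs, even for nonlinear rewards. Explicit reward classes admit a worst-case version (Corollary 2).

2. **A tractable search for informative comparisons.** Maximizing uncertainty over pairs of policies is a main computational obstacle in earlier work. We show that it suffices to explore two returns at a time: the mean return and one Gaussian projection of the reward uncertainty. This finds a comparison whose disagreement is within a factor $\tilde O(H^3)$ of the best reachable one, even when the link saturates (Lemma 7).

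3. **Two lower bounds.** No efficient algorithm can improve the additive term to $q^{-1/2-\gamma}$ unless NP has randomized quasi-polynomial algorithms (Theorem 3). No algorithm has query complexity linear in the $\ell_1$-norm eluder dimension (Theorem 4).

## 2 Comparison to prior work

**RL with preference-based feedback.** Saha et al. (2023) and Chen et al. (2022) give statistically efficient algorithms that search over pairs of policies. Randomized rewards were used for tractability by Efroni et al. (2021) under trajectory feedback and by Wu and Sun (2024) under preferences. Later work treats information-directed sampling (Qi et al., 2025) and kernel MDPs (Pavlovic et al., 2026).

The closest results are two reductions to standard RL. Wang et al. (2023) bound queries through the eluder dimension and $\kappa$. Schlaginhaufen et al. (2025) use an RL oracle and $\tilde O(\kappa d^3/\epsilon^2)$ queries for $d$-dimensional linear rewards. Our bound can exceed such guarantees by a polynomial factor on their worst instances, and it can be exponentially smaller on others.

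Chen et al. (2025) study how to avoid $\kappa$ in the prompt–response setting by improving the comparator. We share their observation that comparisons should be made between similar returns. For the role of $\kappa$ in bandits, see also Ben Yahmed et al. (2026).

**General decision making.** Running a competing learner against a reference model underlies the decision-estimation coefficient (Foster et al., 2021), and we borrow this argument. When rewards are hidden, that theory has polynomial gaps in general (Foster et al., 2023). Saturated comparisons do hide rewards, but we prove that they hide only $O(H)$ directions. Brukhim et al. (2025) show that estimation and maximization oracles do not suffice for efficient bandit learning. Our oracles differ from theirs.

**Active learning.** Querying where posterior samples disagree goes back to Freund et al. (1997). Guarantees relative to the optimal strategy were given by Dasgupta (2004), Golovin et al. (2010), Price and Zhou (2023), and Zhou et al. (2025). In those works the possible queries are given. Here they must be found among exponentially many pairs of trajectories by acting in an unknown MDP. Our batches resemble the specifying sets of Hegedűs (1995). We build them with Lewis weights (Lewis, 1978; Cohen and Peng, 2015), which Parulekar et al. (2021) used for active regression.

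## 3 Preliminary

**Notations.** An MDP has finite, possibly exponentially large, state and action sets $\mathcal S,\mathcal A$, horizon $H$, a fixed initial state, and a fixed unknown transition kernel $P$. The reward $r^\star$ is drawn from a known prior $\rho$ on a class $\mathcal R$ of functions $\mathcal S\times\mathcal A\to[0,1]$.

For a function $r$ on $\mathcal S\times\mathcal A$, a trajectory $\tau$, and a pair $x=(\tau,\tau')$, write
$$r(\tau)=\sum_{h=1}^H r(s_h,a_h),\qquad r(x)=r(\tau)-r(\tau').$$
Policies may be randomized and history-dependent. Let $V_r^\star=\max_\pi\mathbb E_\pi r(\tau)$ and $\Delta_r(\pi)=V_r^\star-\mathbb E_\pi r(\tau)$. The entropy $\iota(\zeta)\ge1$ is an upper bound on the logarithm of the number of cells in a partition of $\mathcal R$ into sets of sup-norm diameter at most $\zeta$. It is $O(1+\log|\mathcal R|)$ for finite classes and $\tilde O(d)$ for Lipschitz families with $d$ bounded parameters.

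**Protocol.** A learner runs episodes and makes queries in any order. A query names a pair $x$ of trajectories collected so far. It returns an independent Bernoulli label with mean $\Phi(r^\star(x))$, where $\Phi(z)=1/(1+e^{-z})$. Stored trajectories are allowed, as in Christiano et al. (2017). The protocol of Wu and Sun, which compares the two newest trajectories, is a special case.

The learner finally outputs a policy $\hat\pi$, and its loss is $\mathrm{Subopt}=\mathbb E\,\Delta_{r^\star}(\hat\pi)$. Let $\mathrm{OPT}(n,q)$ be the infimum of this loss over all learners that know $P$ and $\rho$ and use at most $n$ episodes and $q$ queries. Their computation is unrestricted.

**Example 1 (Saturation).** One action leads to an absorbing state with total return $(H-2)/2$. The other leads with equal probability to absorbing states with returns $0$ and $H-2\pm1$, where the sign is uniformly random. The wrong action loses $1/2$. The sign changes each label probability by at most $e^{2-H/2}$. Hence $\mathrm{OPT}(n,q)\ge1/8$ for $q\le e^{H/2-3}$.

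**Example 2 (Informative actions; cf. Russo and Van Roy, 2018).** One of $K$ arms, chosen uniformly, has reward 1 and the others have reward 0. Add a zero arm and $\log_2K$ probe arms whose rewards are half the bits of the best arm's index. Then $\mathrm{polylog}(K/\epsilon)$ queries give suboptimality $\epsilon$. Yet the eluder dimension is $\Omega(K)$, and Thompson sampling never selects a probe.

We use two subroutines.

**Assumption 1 (Posterior sampling).** Given labeled pairs, we can draw independent rewards from the posterior and evaluate them at any $(s,a)$.

**Assumption 2 (Standard RL with a counter).** Given $u:\mathcal S\times\mathcal A\to\{-U,\dots,U\}^2$, extend the state at step $h$ by the running total $\sum_{i<h}u(s_i,a_i)$. Given a known $[0,1]$-valued reward depending on the step, extended state, and action, an oracle returns a $\xi$-optimal policy with probability at least $1-\delta$. It may run episodes but makes no queries.

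This extension of the state is familiar from risk-sensitive control (Bäuerle and Ott, 2011). The assumption asks for more than optimizing the rewards in $\mathcal R$.

## 4 A randomized reduction to standard RL

### 4.1 Algorithm

Put $\varphi(z)=\arcsin\sqrt{\Phi(z)}$. The *disagreement* of a distribution $\lambda$ over rewards on a pair $x$ is
$$v_\lambda(x)=\operatorname{Var}_{r\sim\lambda}\varphi(r(x)).$$
Hyperparameters are listed in Table 1. Among them, $\zeta$ is an inverse polynomial tolerance.

Algorithm 1 collects trajectories and makes no queries.

> **Algorithm 1: Cover$(\lambda)$**, for a distribution $\lambda$ on rewards $r_1,\dots,r_m$
>
> 1. Let $\bar r=\sum_j\lambda_jr_j$.
> 2. For $k=1,\dots,K$, draw independent standard Gaussians $G_{kj}$. Let $\tilde r_k=\sum_jG_{kj}\sqrt{\lambda_j}\,(r_j-\bar r)$, clipped to $[-1/\zeta,1/\zeta]$. Define the counter $u_k=(\lfloor H\bar r/\zeta\rfloor,\lfloor H\tilde r_k/\zeta\rfloor)$.
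> 3. For each $k$ and each integer point $y$ in the box of possible totals, use the oracle to maximize $\Pr(u_k(\tau)=y)$ to accuracy $\zeta^6/2$. Run the resulting policy $\lceil\zeta^{-7}\rceil$ times.
> 4. Return all these trajectories.

Comparisons between trajectories with similar mean returns are not saturated. If none of them is informative, the remaining uncertainty is essentially one offset for each unit interval of returns. We record these offsets and the optimal value in a vector $g_j\in\mathbb R^D$ for each sampled reward, with $D\le H+2$.

Rare rewards with unusual offsets may still determine the best policy. To give them enough weight, we minimize
$$F_\mu(M)=\sum_j\mu_j\|Mg_j\|_2+\zeta\sum_{i=1}^D\|Me_i\|_2-\log|\det M|$$
over invertible matrices $M$. This function depends only on $M^\top M$ and is convex on positive definite matrices, so the minimization is a convex program.

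> **Algorithm 2: Competitive preference querying**
>
> Repeat the following round until $t_{\max}$ rounds or $2\ell$ batches are complete.
>
> 1. Draw $r_1,\dots,r_m$ from the posterior. Let $\hat\nu$ be uniform on them, with mean $\bar r$. Let $\bar\varphi(x)$ be $\mathbb E_{\hat\nu}\varphi(r(x))$ rounded down to a multiple of $\zeta$, and put $d_r(x)=(\varphi(r(x))-\bar\varphi(x))^2$.
> 2. Let $\mathcal T_0=\mathrm{Cover}(\hat\nu)$. If a pair from $\mathcal T_0$ has $v_{\hat\nu}>\eta_0$, query it once and end the round.
> 3. For each value $i$ of $\lfloor\bar r(\tau)\rfloor$ on $\mathcal T_0$, choose a trajectory $\tau^i\in\mathcal T_0$ attaining it. Using the oracle and rollouts, compute estimates $\hat V_j\in[0,H]$ of $V^\star_{r_j}$ to accuracy $\zeta$. Set $g_j=\big(1,(\hat V_j-r_j(\tau^i))_i\big)$. Start with an empty list $X$ and $M=\zeta I$.
> 4. Repeat:
>    - (a) Set $\omega(r)=\exp(-\sum_{x\in X}d_r(x))$ and $\mu_j=\omega(r_j)/m$.
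>    - (b) Without increasing $F_\mu(M)$, move $M$ to within $1/10$ of the minimum value. Set $w_j=\|Mg_j\|_2$ and $W=\sum_j\mu_jw_j$.
>    - (c) Set $\lambda_j=\frac1m\big(1-\frac W{4D}\big)+\frac{\mu_jw_j}{4D}$ and $\mathcal T=\mathrm{Cover}(\lambda)$.
>    - (d) If no pair from $\mathcal T$ has $v_\lambda>\eta$, go to Step 5. Otherwise choose such a pair $x$. If $v_{\hat\nu}(x)>\eta_0$, query it once and end the round. If not, append $x$ to $X$.
> 5. (*Batch.*) Query every entry of $X$ exactly $N$ times.
>
> Finally, average $m$ fresh posterior samples and return the oracle's $\zeta$-optimal policy for that reward.

### 4.2 Analysis

The main result is proved in Appendix A.

**Theorem 1.** *Under Assumptions 1 and 2, for every MDP, every prior, and all $n,q\ge1$ and $\alpha\in(0,1]$, Algorithm 2 satisfies*
$$\mathrm{Subopt}\le(1+\alpha)\,\mathrm{OPT}(n,q)+\frac1{\sqrt q},\qquad \mathrm{Queries}=\tilde O\!\left(\frac{H^5\,\iota\,q}{\alpha^4}\right).$$
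*Here $\iota$ is the entropy at an inverse polynomial scale, and $\tilde O$ hides logarithms of $H,n,q,1/\alpha,|\mathcal S|,|\mathcal A|$. The query bound holds on every run. The numbers of oracle calls, other episodes, and arithmetic operations are polynomial in $H,n,q,\iota,1/\alpha,\log(|\mathcal S||\mathcal A|)$. So are $U$, $1/\xi$, and $\log(1/\delta)$ in every call.*

Thus, if $q^\star$ queries suffice for suboptimality $\epsilon$ in the given environment, then $\tilde O(H^5\iota(q^\star+\epsilon^{-2}))$ queries suffice for $3\epsilon$ efficiently. In Example 2 this is $\mathrm{polylog}(K/\epsilon)/\epsilon^2$. The cost of learning the dynamics is paid entirely in episodes and computation.

**Corollary 2.**

*(a) In an unknown linear MDP of dimension $d$, and hence in a tabular MDP, Assumption 2 holds with time and episodes polynomial in $d,H,|\mathcal A|,U,1/\xi,\log(1/\delta)$. The rewards need not be linear.*

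*(b) Suppose $\mathcal R$ is listed explicitly, and some learner with $n$ episodes and $q$ queries has expected suboptimality at most $\epsilon$ for every $r^\star\in\mathcal R$. Under Assumption 2, one can attain $(1+\alpha)\epsilon+q^{-1/2}$ for every $r^\star\in\mathcal R$ with the query bound of Theorem 1. The other costs grow by a polynomial in $|\mathcal R|,H,q$.*

**Regret.** A learner in the protocol of Wu and Sun with Bayesian regret $R$ and at most $q$ queries in $T_0$ rounds shows that $\mathrm{OPT}(2T_0,q)\le R/(2T_0)$. Committing to our output therefore gives regret at most $(1+\alpha)R/T_0+2q^{-1/2}$ per round after a polynomial exploration period. We do not claim to match that learner's regret at the same horizon. Our overhead in episodes is a polynomial of large degree.

## 5 Lower bounds

### 5.1 The additive term

The term $q^{-1/2}$ corresponds to the tradeoff of Wu and Sun between regret $T^{1-\beta}$ and $T^{2\beta}$ queries. Individual instances can do far better. The next theorem, proved in Appendix C, shows that efficient algorithms cannot always follow them.

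**Theorem 3.** *Fix $\gamma,c>0$. Consider instances with $H=2$, known dynamics, an explicitly listed prior, and $n,q$ in unary. Let $s$ be the input size and $\Lambda=\log^cs$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no polynomial-time learner always uses at most $\Lambda q$ queries and satisfies*
$$\mathrm{Subopt}\le\Lambda\big(\mathrm{OPT}(n,q)+q^{-1/2-\gamma}\big).$$

### 5.2 The $\ell_1$-norm eluder dimension

Let $\dim_1(\epsilon)$ be the length of the longest sequence of pairs $x_1,x_2,\dots$ with the following property. For some $\epsilon'\ge\epsilon$, every index $t$ admits $r,r'\in\mathcal R$ with
$$\sum_{s<t}|(r-r')(x_s)|\le\epsilon'<|(r-r')(x_t)|.$$
Wu and Sun ask for a query bound of order $\dim_1(\epsilon/2)/\epsilon^2$, up to entropy and link factors, to accompany their regret bound.

**Theorem 4.** *For all $K\ge16$ and $\theta\in(0,1/2]$, there is a class of $K$ rewards on $K$ arms, with $H=1$, such that $\dim_1(2\theta/\sqrt K)\le500\sqrt K$. Under the uniform prior, $\mathrm{OPT}(n,q)\ge\theta/8$ for every $n$ and every $q\le K/(32\theta^2)$.*

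Consequently, no learner has both Bayesian regret $\tilde O(\epsilon T+\mathrm{poly}(K)\sqrt T)$ and expected query count $\tilde O(\iota\dim_1(\epsilon/2)/\epsilon^2)$. Indeed, take $\theta=1/2$, $T$ a large power of $K$, and $1/\epsilon$ a large power of $\log K$. Such a learner would have average regret $o(1)$ with $\tilde O(\sqrt K)$ expected queries. Truncating it at $K/8$ queries and outputting a random played policy contradicts the theorem.

The term $\epsilon T$ in their Thompson sampling theorem also needs a dimension factor. If the reward is the indicator of a uniformly random arm and $\epsilon=4/K$, their query test never fires and the regret is linear. We do not use that theorem.

## 6 Conclusion

Given posterior sampling and standard RL with a counter, the optimal query complexity of every RLHF instance can be attained efficiently. The loss is a factor $\tilde O(H^5\iota)$ in queries and an additive error whose exponent is computationally unavoidable. It remains open whether the entropy factor is necessary, and whether the overhead in episodes can also be made nearly linear.

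## Appendix A: Proof of Theorem 1

### A.1 Notations

The letter $C$ denotes absolute constants. We assume that $\alpha$ is below a small absolute constant and prove
$$\mathrm{Subopt}\le(1+C\alpha)\,\mathrm{OPT}(n,q)+Cq^{-1/2}.$$
Rescaling $\alpha$ and $q$ by constants gives the theorem, since $\mathrm{OPT}$ is nonincreasing in $q$.

**Table 1: Hyperparameters.**

| Symbol | Value |
|---|---|
| $\zeta$ | $\big(\alpha/(2Hnq\log(e\lvert\mathcal S\rvert\lvert\mathcal A\rvert))\big)^{C_0}$ |
| $\ell$, $b$ | $\lceil\log(1/\zeta)\rceil$, $\ H\log(\lvert\mathcal S\rvert\lvert\mathcal A\rvert/\zeta)$ |
| $\delta$, $K$, $m$ | $e^{-10b}$, $\ \lceil20b\rceil$, $\ \lceil\zeta^{-3}\rceil$ |
| $\eta$, $J$, $\eta_0$ | $\alpha^2/(H^4bq)$, $\ \lceil5\ell/\eta\rceil$, $\ 1/(4J)$ |
| $N$, $t_{\max}$ | $\lceil16(\iota+\ell)\ell/\alpha^2\rceil$, $\ \lceil70\iota\ell J\rceil$ |

We choose the constant $C_0$ so that $1/\zeta$ exceeds each fixed polynomial in $H,n,q,b,1/\alpha$ that occurs below. We take $\iota=\iota(\zeta)$. By partitioning the whole reward cube, we may assume $\iota\le|\mathcal S||\mathcal A|/\zeta$. There are at most $e^b$ trajectories.

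Fix a competing learner $\mathsf B$ with at most $n$ episodes and $q$ queries. Let $\varepsilon(r)\in[0,H]$ be its expected suboptimality when the true reward is $r$.

### A.2 Supporting lemmas

**Lemma 5 (Weights).** *On every run, after Step 4(b) we have $W\le2D$, and for all $y\in\mathbb R^D$ and all $j$,*
$$|\langle y,g_j\rangle|\le2w_j\Big(\sum_i\mu_i|\langle y,g_i\rangle|+\zeta\|y\|_1\Big).\tag{1}$$
*Moreover, $|X|\le J$ and $\mathbb E_{\hat\nu}\omega\ge e^{-1/2}$.*

*Proof.* Replacing $M$ by $M/2$ changes $F_\mu$ by at most $-W/2+D\log2$. This change is at least $-1/10$, so $W\le2D$. In particular, $\lambda$ is a distribution with $\lambda_j\ge1/(2m)$.

For a unit vector $z$, replacing $M$ by $(I+zz^\top)M$ changes $F_\mu$ by at most $S(z)-\log2$, where
$$S(z)=\sum_i\mu_i|\langle z,Mg_i\rangle|+\zeta\sum_i|\langle z,Me_i\rangle|.$$
Hence $S(z)\ge1/2$. Write $y=tM^\top z$ with $t\ge0$. Then $|\langle y,g_j\rangle|\le tw_j\le2w_jtS(z)$, which is (1).

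An appended pair $x$ has $\mathbb E_{\hat\nu}d_r(x)\le\eta_0+\zeta^2\le2\eta_0\le\eta/2$. Therefore
$$\eta<v_\lambda(x)\le\mathbb E_\lambda d_r(x)\le\frac\eta2+\frac1{4D}\sum_j\mu_jw_jd_{r_j}(x).$$
Since $1-e^{-d}\ge d/3$ on $[0,\pi^2/4]$, appending $x$ lowers $F_\mu(M)$ by at least $2D\eta/3$.

Initially $F_\mu(\zeta I)\le2D\ell$. Hadamard's inequality and the bound $\zeta t-\log t\ge-\ell$ give $F_\mu\ge-D\ell$ at all times. Thus $|X|\le9\ell/(2\eta)\le J$. Finally, Jensen's inequality gives $\mathbb E_{\hat\nu}\omega\ge e^{-2\eta_0J}=e^{-1/2}$. ∎

**Lemma 6 (Success event).** *With probability at least $1-\zeta$, the following statements hold throughout the run.*

1. *In each call to Cover, no clipping occurs. Every total of $u_k$ that some policy attains with probability at least $\zeta^6$ is attained by a returned trajectory. For all pairs $x$, with $\sigma^2(x)=\operatorname{Var}_\lambda r(x)$,*
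$$\sigma(x)/2\le\max_k|\tilde r_k(x)|\le6\sqrt b\,\sigma(x).\tag{2}$$
2. *All value estimates and the final oracle call have the stated accuracy.*
3. *For each sample $\hat\nu$ from a posterior $\nu$, we have $|v_{\hat\nu}(x)-v_\nu(x)|\le5\zeta$ for all $x$. Also, $|\mathbb E_{\hat\nu}[\omega f]-\mathbb E_\nu[\omega f]|\le\zeta$ for each $f(r)\in\{1,V_r^\star,\varepsilon(r),Hr(s,a)\}$ and each $\omega$ defined by a list of at most $J$ pairs with reference values in $\zeta\mathbb Z\cap[0,\pi/2]$.*

*Proof.* Condition on the past before each random step. Before clipping, the values $\tilde r_k(x)$ are independent $N(0,\sigma^2(x))$ across $k$. For one pair, the two inequalities in (2) fail with probabilities at most $2^{-K}$ and $2Ke^{-18b}$. There are at most $e^{2b}$ pairs. Each $\tilde r_k(s,a)$ has variance at most 1. So (2) holds, with no clipping, except with probability $\delta$.

Each counter has at most $\zeta^{-4}$ possible totals. If a total is attainable with probability $\zeta^6$ and the oracle succeeds, the rollouts miss it with probability at most $e^{-1/(2\zeta)}\le\delta$. For a value estimate, oracle accuracy $\zeta/2$ and $m$ rollouts suffice.

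In Part 3 there are at most $e^{5bJ}$ lists. By Hoeffding's inequality, each average fails with probability at most $2e^{-2m\zeta^2/H^2}$. The same argument applies to the first two moments of $\varphi(r(x))$. The total is at most $\delta$.

A run has at most $2\iota\zeta^{-6}\le e^{9b}$ such steps, and $e^{9b}\delta\le\zeta$. ∎

### A.3 Finding informative comparisons

For a call to Cover with output $\mathcal T$, call $\tau$ *covered* if for each $k$ some $\tau_k\in\mathcal T$ has $u_k(\tau_k)=u_k(\tau)$. Every member of $\mathcal T$ is covered. Equal totals imply
$$|\bar r(\tau,\tau_k)|\le\zeta,\qquad|\tilde r_k(\tau,\tau_k)|\le\zeta.$$

**Lemma 7 (Cover).** *Suppose the call succeeds and all pairs from $\mathcal T$ have $v_\lambda\le v$, where $v\ge\zeta^2$. Then:*

- *(a) Every policy produces an uncovered trajectory with probability at most $\zeta$.*
- *(b) Every pair $x$ of covered trajectories with $|\bar r(x)|\le2$ has $\sigma^2(x)\le CH^2bv$.*
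- *(c) Every pair $x$ of covered trajectories has $v_\lambda(x)\le CH^2bv$.*

*Proof.* (a) There are at most $K\zeta^{-4}\le\zeta^{-5}$ missing totals. Each has probability below $\zeta^6$ under every policy.

(b) Let $x=(\tau,\tau')$ and $x_k=(\tau_k,\tau'_k)$. Since $|\bar r(x_k)|\le4$, Lemma 11(c) gives $\sigma(x_k)\le CH\sqrt v$. The upper bound in (2) gives
$$|\tilde r_k(x)|\le|\tilde r_k(x_k)|+2\zeta\le CH\sqrt{bv}$$
for every $k$. Now apply the lower bound in (2) to $x$.

(c) By (b), $r(\tau,\tau_1)$ and $r(\tau',\tau'_1)$ have $L^2(\lambda)$ norm at most $CH\sqrt{bv}$. Since $\varphi$ is Lipschitz,
$$\sqrt{v_\lambda(x)}\le\sqrt{v_\lambda(x_1)}+CH\sqrt{bv}.\qquad∎$$

### A.4 Comparing with an arbitrary learner

In this subsection, fix a round that reaches Step 5 with no failure so far. Condition on the history before its batch, and let $\nu$ be the posterior. The kernel $P$ is fixed, so only labels affect $\nu$.

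**Lemma 8 (Few hidden directions).** *For every policy $\pi$ there is $y\in\mathbb R^D$ with $\|y\|_1\le3$ and*
$$\frac1m\sum_j\big|\Delta_{r_j}(\pi)-\langle y,g_j\rangle\big|\le\chi:=Cq^{-1/2}.$$

*Proof.* Apply Lemma 7 to Step 2 with $v=\eta_0$. Assign each covered $\tau$ the index $i(\tau)=\lfloor\bar r(\tau_1)\rfloor$. The pair $x_\tau=(\tau,\tau^{i(\tau)})$ then has $|\bar r(x_\tau)|\le2$, and
$$V^\star_{r_j}-r_j(\tau)=\big[\hat V_j-r_j(\tau^{i(\tau)})-\bar r(x_\tau)\big]+(V^\star_{r_j}-\hat V_j)-(r_j-\bar r)(x_\tau).$$
The bracket equals $\langle y_\tau,g_j\rangle$, where $y_\tau$ does not depend on $j$ and $\|y_\tau\|_1\le3$. By Lemma 7(b), the other terms have average absolute value at most $\zeta+CH\sqrt{b\eta_0}$.

Set $y_\tau=0$ for uncovered $\tau$, and let $y=\mathbb E_\pi y_\tau$. Uncovered trajectories add at most $H\zeta$ to the error. Since $\eta_0\le\eta$, the claim follows. ∎

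**Lemma 9 (Comparison).** *We have $\mathbb E_\nu\omega\ge1/2$, and some policy $\pi_X$ satisfies*
$$\mathbb E_\nu[\omega(r)\Delta_r(\pi_X)]\le(1+C\alpha)\,\mathbb E_\nu[\omega(r)\varepsilon(r)]+Cq^{-1/2}.$$

*Proof.* The first claim follows from Lemmas 5 and 6. In the rest of the proof, "covered" refers to the last call in Step 4.

*Weighted disagreement is small.* Since $\lambda\ge\hat\nu/2$, the means of $\varphi(r(x))$ under $\lambda$ and $\hat\nu$ differ by at most $\sqrt{2v_\lambda(x)}$. Hence $\mathbb E_\lambda d_r(x)\le5v_\lambda(x)+2\zeta^2$. For every pair of covered trajectories, Lemma 7(c) gives
$$\sum_j\mu_jw_jd_{r_j}(x)\le4D\,\mathbb E_\lambda d_r(x)\le CDH^2b\eta.\tag{3}$$

*A reference run.* Run $\mathsf B$ from scratch in the true MDP, but answer each query $x$ with a label of mean $\sin^2\bar\varphi(x)$. Let $\mathbb E_0$ denote expectation for this run, and let $\pi$ be its output. Let $L_j$ be the likelihood ratio of its labels under $r_j$ to their reference law. Let $G$ be the event that all its trajectories are covered, which has probability at least $1-n\zeta$. Put
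$$\psi=2\sum_j\mu_jw_j(1-L_j)_+.$$
Apply Lemma 12 to the run stopped at its first uncovered trajectory. Using $(1-L)_+\le2(1-\sqrt L)_+$, Cauchy–Schwarz, and (3), we obtain
$$\mathbb E_0[\psi\mathbf 1_G]\le4\sqrt{W\cdot q\cdot CDH^2b\eta}\le C\alpha.\tag{4}$$

*A pathwise inequality.* Write $\Delta_j=\Delta_{r_j}(\pi)$ and $S=\sum_j\mu_j\Delta_j$. Take $y$ from Lemma 8 and let $z_j=|\Delta_j-\langle y,g_j\rangle|$. Since $\mu_j\le1/m$, we have $\sum_j\mu_jz_j\le\chi$. By (1),
$$\Delta_j\le z_j+2w_j(S+\chi+3\zeta).$$
Because $1\le L_j+(1-L_j)_+$, it follows that
$$S\le\sum_j\mu_jL_j\Delta_j+\chi+\psi\,(S+\chi+3\zeta).$$
Let $\pi_X$ minimize $\sum_j\mu_j\Delta_{r_j}(\cdot)$, with minimum $S_0\le S$. Then
$$(1-\psi)S_0\le\sum_j\mu_jL_j\Delta_j+2\chi+3\zeta.$$
For $\psi<1$ this follows by rearranging. For $\psi\ge1$ the left side is nonpositive.

Multiply by $\mathbf 1_G$ and take expectations. Lemma 12 gives $\mathbb E_0[L_j\Delta_j]\le\varepsilon(r_j)$, so by (4),
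$$(1-n\zeta-C\alpha)\,S_0\le\mathbb E_{\hat\nu}[\omega\varepsilon]+2\chi+3\zeta.$$
A policy's value is linear in the reward. Thus Lemma 6(3) lets us replace $\hat\nu$ by $\nu$ on both sides at a cost of $O(\zeta)$. ∎

The batch allows us to estimate $\omega(r^\star)$.

**Lemma 10 (Effect of a batch).** *Let $r'$ be a posterior sample drawn after the batch. For every $f:\mathcal R\to[0,H]$ fixed before the batch,*
$$\mathbb E[\omega(r')f(r^\star)]\le e^{3\alpha}\,\mathbb E[\omega(r^\star)f(r^\star)]+3H\zeta.$$
*The same holds with $\omega(r')$ and $\omega(r^\star)$ exchanged.*

*Proof.* Let $\mathrm{dist}^2(r,\tilde r)=\sum_{x\in X}(\varphi(r(x))-\varphi(\tilde r(x)))^2$ and $\beta=\alpha/\sqrt\ell$. Choose one representative from each cell of the partition, and let $r_0$ represent the cell of $r^\star$. Write $p_r$ for the likelihood of the batch under $r$.

By Lemma 11(b), $p_{r_0}\ge e^{-2H\zeta NJ}p_{r^\star}$. For a representative $r$ with $\mathrm{dist}(r,r^\star)\ge\beta/2$, Markov's inequality and Lemma 11(a) give
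$$\Pr(p_r\ge p_{r_0}\mid r^\star)\le e^{H\zeta NJ}\,\mathbb E\Big[\sqrt{p_r/p_{r^\star}}\ \Big|\ r^\star\Big]\le e^{H\zeta NJ-N\beta^2/8}\le e^{-\iota-\ell}.$$
Hence the most likely representative is within $\beta/2$ of $r^\star$, except with probability $\zeta$. The same is true of $r'$, which has the same joint law with the data. So $\mathrm{dist}(r',r^\star)\le\beta$ except with probability $2\zeta$.

The function $\sqrt{-\log\omega}$ is 1-Lipschitz for this distance. On that event, either $\omega(r')\le e^{-\ell}\le\zeta$, or
$$-\log\omega(r^\star)\le-\log\omega(r')+2\beta\sqrt\ell+\beta^2.$$
In both cases $\omega(r')\le e^{3\alpha}\omega(r^\star)+\zeta$. The argument is symmetric in $r'$ and $r^\star$. ∎

### A.5 Bounding suboptimality

**The round limit is rarely reached.** Call a query informative if $v_\nu(x)\ge\eta_0/2$ under the current posterior $\nu$. On the success event, every single query made in Step 2 or 4(d) is informative.

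By Lemma 11(b), the label of an informative query has mutual information at least $\eta_0/2$ with $r^\star$. Given the cell of $r^\star$, this information is at most $H^2\zeta^2/2$. So the query lowers the posterior entropy of the cell by at least $\eta_0/4$ in expectation. That entropy is a supermartingale with values in $[0,\iota]$. From any history, the expected number of further informative queries is therefore at most $4\iota/\eta_0=16\iota J$.

Apply Markov's inequality to $2\ell$ successive blocks of $\lceil32\iota J\rceil$ informative queries. All blocks are completed with probability at most $2^{-2\ell}\le\zeta$. By the choice of $t_{\max}$, the algorithm completes $2\ell$ batches without failure, except with probability $2\zeta$.

**An auxiliary stopping rule.** For the analysis only, consider an observer who knows $P$ and watches the run. After each batch, if no failure has occurred, the observer draws a posterior sample $r'$. With probability $\omega(r')$, the observer stops and outputs $\pi_X$.

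Given the history before that batch, $r'$ has law $\nu$. The stopping probability is thus $\mathbb E_\nu\omega\ge1/2$. The observer examines at most two batches in expectation, and never stops with probability at most $3\zeta$. In the latter case the observer outputs an arbitrary policy.

For each examined batch, apply Lemma 10, then Lemma 9, then Lemma 10 in the other direction. Conditionally on the past, this gives
$$\mathbb E[\mathbf 1\{\text{stop here}\}\,\Delta_{r^\star}(\pi_X)]\le(1+C\alpha)\,\mathbb E[\mathbf 1\{\text{stop here}\}\,\varepsilon(r^\star)]+Cq^{-1/2}.$$
The stopping events are disjoint. Summing over batches bounds the observer's expected suboptimality by
$$(1+C\alpha)\,\mathbb E_\rho\,\varepsilon(r^\star)+Cq^{-1/2}+3H\zeta.$$

**The actual output.** Given the final history, an optimal policy for the posterior mean reward minimizes expected suboptimality. It is therefore at least as good as the observer's policy. By Lemma 6, the algorithm's output loses at most a further $3\zeta$ on the success event. Failure costs at most $H\zeta$. Taking the infimum over $\mathsf B$ proves the suboptimality bound.

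### A.6 Bounding number of queries

A round makes either one query or one batch. By Lemma 5, the total is at most
$$t_{\max}+2\ell NJ=O\big(\iota\,\ell^4H^4b\,q/\alpha^4\big).$$
Each round makes at most $J+2$ calls to Cover and solves at most $J+1$ convex programs in dimension $D^2$. Every other count is polynomial in $\iota$ and $1/\zeta$. This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Corollary 2

**(a)** Suppose $P(s'\mid s,a)=\langle\phi(s,a),\mathsf m(s')\rangle$ with the usual normalization. Restrict the counter to $\{-HU,\dots,HU\}^2$, which contains all reachable totals. The extended kernel is
$$\Pr\big((s',y')\mid(s,y),a\big)=\big\langle\phi(s,a)\otimes e_{y+u(s,a)},\ \mathsf m(s')\otimes e_{y'}\big\rangle.$$
Append the known reward as one more feature, with zero transition coefficient, and rescale by a constant. This is a linear MDP of dimension $d'=O(dH^2U^2)$.

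In $k$ episodes of such an MDP, LSVI-UCB has regret $\tilde O(\sqrt{d'^3H^4k})$ with high probability and runs in time $\mathrm{poly}(d',H,|\mathcal A|,k)$ (Jin et al., 2020). For polynomial $k$, the uniform mixture of its policies is $\xi$-optimal.

**(b)** Posterior sampling from an explicit class is immediate, and $\mathrm{OPT}(n,q)\le\epsilon$ for every prior. Generate priors $\rho_1,\dots,\rho_I$ by multiplicative weights (Freund and Schapire, 1999), with the following payoffs.

In iteration $t$, for each $r\in\mathcal R$, run Algorithm 2 with prior $\rho_t$ and labels simulated from $r$. Roll out its output once to get $\tau$. The payoff of $r$ is $\hat V_r-r(\tau)\in[-H,H]$, where $\hat V_r$ is a fresh estimate of $V^\star_r$ with expected error at most $q^{-1/2}$. No real query is used.

For every $r$, the average payoff of $r$ exceeds the average prior-weighted payoff by at most $O(H\sqrt{\log|\mathcal R|/I})$. By Theorem 1, the latter has expectation at most $(1+\alpha)\epsilon+2q^{-1/2}$. Take $I=\lceil H^2q\log(2|\mathcal R|)\rceil$, choose $t$ uniformly, and run Algorithm 2 with prior $\rho_t$ and real labels. For every $r^\star$, the expected suboptimality is at most $(1+\alpha)\epsilon+Cq^{-1/2}$. Rescaling $q$ finishes the proof. ∎

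## Appendix C: Proofs of the lower bounds

### C.1 Proof of Theorem 3

A Min-Rep instance has a ground set of $M$ elements and a set $E$ of constraints. Each constraint lists some pairs of elements. A *cover* is a set containing a listed pair from every constraint. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized polynomial-time algorithm distinguishes the following cases on instances of size $z$ (Kortsarz, 2001):

- **Yes:** some cover has size at most $k$.
- **No:** every cover has size greater than $2^{\sqrt{\log z}}k$.

Duplicate the ground set, and add to each constraint the copy $p'$ of each of its pairs $p$. The minimum cover size is unchanged. We may assume $M,|E|,k\le z$ and $\gamma\le1/2$. Set
$$\theta=z^{-\lceil2/\gamma\rceil},\qquad q=k\lceil\theta^{-2}\log^2z\rceil,\qquad n=z^4.$$

The first step has reward zero and moves to a uniformly random constraint $e$. At the second step the agent chooses a listed pair $p$. For each element $i$, let
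$$r_i(e,p)=1-\theta\,\mathbf 1\{i\in p\}.$$
The prior is uniform. Every constraint lists two disjoint pairs, so $V^\star_{r_i}=1$.

**Yes case.** Choose pairs $p_e$ within a cover of size at most $k$ in the first copy. Let $Y$ be their union, and select at most $k$ of them whose union is $Y$. For each selected pair, collect the trajectories $(e,p_e)$ and $(e,p'_e)$ and compare them $q/k$ times.

The return difference is $-\theta$ if the true index lies in $p_e$, and is nonnegative otherwise. Except with probability $z^{-\omega(1)}$, the collection succeeds within $n$ episodes and the labels reveal whether the index lies in $Y$. If it does, always play $p'_e$. Otherwise always play $p_e$. Either choice is then optimal, so $\mathrm{OPT}(n,q)\le1/q$ for large $z$. The assumed learner therefore has
$$\mathrm{Subopt}\le2\Lambda q^{-1/2-\gamma}\le2\Lambda\theta z^{-4}.$$

**No case.** Run the learner with fair-coin labels, cutting it off after $\Lambda q$ queries. Let $L_i$ be the likelihood ratio for $r_i$. Each query has $r_i(x)\ne0$ for at most four indices, and $|r_i(x)|\le\theta$.

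By Lemma 12 and $\varphi'\le1/4$, the set $\{i:L_i<1/4\}$ has expected size at most $\Lambda q\theta^2\le2\Lambda k\log^2z$. With probability at least $1/2$, it is too small to be a cover. Then there is a constraint in which every pair contains an index with $L_i\ge1/4$. On this event, every policy satisfies
$$\frac1M\sum_iL_i\Delta_{r_i}(\pi)\ge\frac\theta{4M|E|}.$$
Thus $\mathrm{Subopt}\ge\theta/(8z^2)$.

The two cases differ by an inverse polynomial. Polynomially many simulations of the learner distinguish them. ∎

### C.2 Proof of Theorem 4

Let $\Xi$ be a $K\times K$ matrix with independent entries uniform on $[0,1]$. Define
$$r_i(a)=\theta\big(\mathbf 1\{a=i\}+\Xi_{ia}/\sqrt K\big).$$

**The dimension.** Divide all rewards by $\theta$. Consider a sequence as in Section 5.2, at a scale $\epsilon'\ge2/\sqrt K$. Encode its $t$-th pair of arms as $u_t=e_a-e_{a'}$ and its witnesses as $v_t=e_i-e_j$. The difference of the $t$-th witnesses on the $s$-th pair is
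$$v_t^\top u_s+v_t^\top\Xi u_s/\sqrt K,\qquad\text{where }|v_t^\top\Xi u_s|\le2.$$
It follows that $v_t^\top u_t\ne0$ and $\epsilon'<3$. Each $s<t$ with $v_t^\top u_s\ne0$ contributes at least $1/2$ to a sum bounded by $\epsilon'$. So there are at most six such $s$.

Greedy coloring with seven colors gives a subsequence, of at least one seventh the length, on which $(v_t^\top u_s)$ is triangular with nonzero diagonal. Its vectors $u_t$ are linearly independent, and so are its vectors $v_t$.

Put $k=\lceil33\sqrt K\rceil$ and suppose the original length is at least $14k$. Take the first $k$ vectors $u_t$ and the last $k$ vectors $v_t$ of the subsequence as the columns of $U$ and $V$. Every row of $V^\top\Xi U$ then has $\ell_1$ norm at most $3\sqrt K$.

For fixed $U,V$ of rank $k$, the map $\Xi\mapsto V^\top\Xi U$ is surjective and has integer coefficients. It thus has a maximal minor of absolute value at least 1, so $V^\top\Xi U$ has density at most 1. The event above has probability at most
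$$\big((6\sqrt K)^k/k!\big)^k\le(6e\sqrt K/k)^{k^2}\le2^{-k^2}.$$
There are at most $K^{4k}<2^{k^2}$ choices of $(U,V)$. Hence some $\Xi$ gives dimension below $14k\le500\sqrt K$.

**The queries.** Fix this $\Xi$ and run any learner with fair-coin labels. For every pair $x$, we have $\sum_ir_i(x)^2\le6\theta^2$. By Lemma 12, the expected fraction of indices with $L_i<1/4$ is at most $4q\theta^2/K\le1/8$. Every output $\pi$ satisfies $\Delta_{r_i}(\pi)\ge\theta(1-\pi(i)-K^{-1/2})$. Therefore
$$\mathrm{Subopt}\ge\frac\theta4\Big(1-\frac18-\frac1K-\frac1{\sqrt K}\Big)\ge\frac\theta8.\qquad∎$$

## Appendix D: Technical lemmas

**Lemma 11 (The link).** *We have $0<\varphi'\le1/4$, and the following hold.*

*(a) For $s,t\in[0,\pi/2]$, the Bernoulli laws $p,p'$ with means $\sin^2s,\sin^2t$ satisfy*
$$1-\tfrac12(s-t)^2\le\sum_o\sqrt{p(o)p'(o)}=\cos(s-t)\le e^{-(s-t)^2/2}.$$

*(b) Their KL divergence is at least $(s-t)^2$. For means $\Phi(z),\Phi(z')$, it is at most $(z-z')^2/8$. The log-likelihood of either label is 1-Lipschitz in $z$.*

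*(c) If $Z\in[-H,H]$ and $|\mathbb EZ|\le4$, then $\operatorname{Var}Z\le CH^2\operatorname{Var}\varphi(Z)$.*

*Proof.* We have $\Phi'=\Phi(1-\Phi)\le1/4$ and $\varphi'=\frac12\sqrt{\Phi'}$. Part (a) is the cosine subtraction formula together with elementary bounds.

For (b), Jensen's inequality gives $\mathrm{KL}\ge-2\log\cos(s-t)$. The other two claims hold because $\log(1+e^z)$ has first derivative in $[0,1]$ and second derivative at most $1/4$.

For (c), let $c=\min_{[-5,5]}\varphi'>0$ and $\bar z=\mathbb EZ$. By monotonicity,
$$|\varphi(Z)-\varphi(\bar z)|\ge c\min\{|Z-\bar z|,1\}\ge\frac c{2H}|Z-\bar z|,$$
and the two differences have the same sign. Hence $\operatorname{Cov}(Z,\varphi(Z))\ge\frac c{2H}\operatorname{Var}Z$. Cauchy–Schwarz completes the proof. ∎

**Lemma 12 (Change of measure).** *Run a learner that makes boundedly many queries $x_1,x_2,\dots$, with reference labels of mean $\sin^2\bar\varphi(x_t)$. Let $L$ be the likelihood ratio of these labels under a reward $r$ to their reference law. Then $\mathbb E_0[Lf]\le\mathbb E_rf$ for every nonnegative function $f$ of the run, and*
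$$\tfrac14\Pr\nolimits_0(L<1/4)\le\mathbb E_0(1-\sqrt L)_+^2\le\mathbb E_0\sum_t\big(\varphi(r(x_t))-\bar\varphi(x_t)\big)^2.$$

*Proof.* Only the last inequality needs an argument. Let $h(y)=(1-y)_+^2$, and let $d$ be the summand for one query. That query multiplies $y=\sqrt L$ by a factor $Z\ge0$. By Lemma 11(a), conditionally on the past, $\mathbb E_0Z\ge1-d/2$ and $\mathbb E_0Z^2\le1$.

If $y\le1$, then
$$\mathbb E_0h(yZ)\le\mathbb E_0(1-yZ)^2\le(1-y)^2+yd\le h(y)+d.$$
If $y>1$, then $h(yZ)\le h(Z)$, and the same bound follows from the case $y=1$. Sum over the queries, starting from $h(1)=0$. ∎
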